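\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem*{theorem*}{Theorem}
\setenumerate[1]{label=\textup{(\roman*)},leftmargin=*}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Random Assignment with Indifferences: A Lexicographic Impossibility and a Rule for Two-Tier Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For strict preferences, the probabilistic serial rule is anonymous, neutral, SD-efficient, and lexicographically strategyproof. Aziz, Luo, and Rizkallah showed that it has no efficient and weak SD-strategyproof extension to indifferences, and asked whether another anonymous rule can take its place. We give a negative and a positive result. First, with indifferences and at least six agents, no SD-efficient and lexicographically strategyproof rule treats equals equally. Weak SD-strategyproofness suffices for this impossibility if an object that everyone ranks alone first must be shared equally. Second, suppose that the objects form two fixed nonempty tiers, that everyone prefers the first tier to the second, and that preferences within tiers are arbitrary weak orders. Then an anonymous, neutral, SD-efficient, and weak SD-strategyproof rule exists. In particular, such a rule exists for all weak orders when there are fewer objects than agents and every object is better than nothing. The question without tiers or an additional axiom remains open.
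\end{abstract}

\maketitle

\section{Introduction}

A random assignment rule turns the rankings that $n$ agents report over $n$ objects into a lottery over matchings. Such rules are usually judged by stochastic dominance (SD). An outcome is SD-efficient if the agents cannot exchange probabilities in a way that SD-improves some of them and leaves the others indifferent. A rule is weak SD-strategyproof if lying never produces a strict SD-improvement for the liar.

When rankings are strict, the \emph{probabilistic serial} (PS) rule of Bogomolnaia and Moulin~\cite{BM} has both properties and is anonymous and neutral. In fact, PS is \emph{lexicographically strategyproof}: a lie that changes an agent's allocation lowers the probability of the best object that it affects~\cite{Cho,SV}.

Indifferences change the picture. The extended PS rule of Katta and Sethuraman~\cite{KS} is not weak SD-strategyproof, and Aziz, Luo, and Rizkallah~\cite{ALR} proved the same for every ex post efficient rule that agrees with PS on strict profiles. Their theorem leaves room for rules unrelated to PS, and they asked whether any anonymous rule is SD-efficient and weak SD-strategyproof.

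Our first result shows that no rule at all retains the properties of PS listed above.

\begin{theorem*}
For $n\ge 6$ and preferences with indifferences, no rule is SD-efficient, lexicographically strategyproof, and satisfies equal treatment of equals.
\end{theorem*}

The proof needs only weak SD-strategyproofness and one consequence of the axioms: an object that everyone ranks alone first is shared equally. It works just as well with an object that everyone ranks alone last. Our second result shows that, on these domains, exact equality of the shares is the only obstacle.

\begin{theorem*}
Fix a nonempty proper subset $H$ of the objects, and allow every weak order that ranks all of $H$ strictly above all other objects. On this domain there is an anonymous, neutral, SD-efficient, and weak SD-strategyproof rule.
\end{theorem*}

The rule uses arbitrarily small transfers of the probability of $H$ as payments. Taking the lower tier to consist of null objects answers the question of~\cite{ALR} affirmatively when objects are scarce and all are acceptable. We do not settle that question for $n$ objects and unrestricted preferences.

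\paragraph{Related Work}
The closest negative result is due to Saban and Sethuraman~\cite{SS}, who showed that under indifferences the lexicographic versions of efficiency, strategyproofness, and envy-freeness are incompatible. Weak SD-strategyproofness and SD envy-freeness are incompatible with SD-efficiency~\cite{KS}, and even with ex post efficiency~\cite{SY}. Both kinds of envy-freeness imply the two fairness conditions of our Theorem~\ref{thm:neg}, although we need more agents than these papers do. Earlier impossibilities with equal treatment of equals assume full SD-strategyproofness~\cite{BM,SY}, or both upper and lower invariance~\cite{MS}. Weak SD-strategyproofness conflicts with anonymity, neutrality, and SD-efficiency for multi-unit demands~\cite{AK} and in voting~\cite{BBEG}. On the positive side, fair, efficient, and strategyproof rules exist for dichotomous preferences~\cite{BM04}. Tiered domains were studied under full SD-strategyproofness by Liu and Zeng~\cite{LZ}.

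Our impossibility proof builds on a known manipulation: an agent can postpone claiming a good in small supply that nobody else wants~\cite[Example~6]{SV}. We show that indifferences force such goods to arise even with unit supplies. Our rule uses overdemanded sets, as in~\cite{DGS,KS}, and matrix scaling, as in~\cite{Sink}.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the agents and let $O$ be a set of $n$ objects. Agent $i$ has a weak order $\succsim_i$ on $O$, written as a list of indifference classes from best to worst. A \emph{random assignment} is a doubly stochastic matrix $p$. We write $p(i)(S)$ for the probability that $i$ receives an object of $S$, and say that $i$ \emph{holds} $o$ if $p(i)(o)>0$.

Agent $i$ weakly \emph{SD-prefers} one allocation to another if it gives at least as much probability to each set $\{o':o'\succsim_i o\}$. The preference is strict if one of these inequalities is strict. She strictly prefers an allocation in the \emph{downward lexicographic} (DL) order if it gives more probability to the best class on which the two differ. She strictly prefers it in the \emph{upward lexicographic} (UL) order if it gives less probability to the worst class on which they differ. A strict SD preference is strict in both of these orders.

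\begin{example}
An agent with preferences $a,\{b,c\},z$ compares the allocations $\frac12a+\frac12z$ and $\frac13a+\frac23b$. They are SD-incomparable. She prefers the first in the DL order and the second in the UL order.
\end{example}

An assignment is \emph{SD-efficient} if no assignment is weakly SD-preferred by all agents and strictly by one. A \emph{trading cycle} is a cyclic exchange in which each participant gives up an object that she holds for one that she weakly prefers, with at least one strict preference. An assignment is SD-efficient if and only if it has no trading cycle~\cite{KS}.

A \emph{rule} maps the profiles of a domain to random assignments. It is \emph{weak SD-strategyproof} if no agent has a misreport in the domain whose outcome she strictly SD-prefers to the truthful one. \emph{DL-strategyproofness}, which is the lexicographic strategyproofness of the introduction, and \emph{UL-strategyproofness} are defined likewise. Each implies weak SD-strategyproofness. A rule is \emph{top invariant} if, given the other reports, an agent's probability of an object is the same under all her reports that rank it alone first. \emph{Bottom invariance} is the same condition for an object ranked alone last.

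A rule satisfies \emph{equal treatment of equals} if agents with the same report receive the same probability of each of their indifference classes. It is \emph{anonymous} if it commutes with permutations of the agents, and \emph{neutral} if it commutes with the permutations of the objects that preserve the domain.

The \emph{full domain} allows all weak orders. For $\emptyset\ne H\subsetneq O$, the \emph{two-tier domain} $\D_H$ allows the weak orders in which every object of $H$ is strictly better than every object of $O\setminus H$.

\section{Results}

\subsection{Impossibility}

We first connect invariance to equal sharing by a standard induction.

\begin{lemma}\label{lem:equal}
If a top invariant rule satisfies equal treatment of equals, then every agent receives $1/n$ of an object that everyone ranks alone first. The same holds for a bottom invariant rule and an object that everyone ranks alone last.
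\end{lemma}
\begin{proof}
Consider only reports that rank $a$ alone first, and fix one such report $R$. We show by induction on $k$ that agent $i$ receives $1/n$ of $a$ whenever exactly $k$ other agents do not report $R$. By invariance, we may assume that $i$ reports $R$. Each of the $k$ agents then receives $1/n$ by the induction hypothesis. The remaining $n-k$ agents all report $R$, so they share $1-k/n$ equally. The bottom case is identical.
\end{proof}

\begin{theorem}\label{thm:neg}
Let $n\ge6$, let $a\in O$, and let $H=\{a\}$ or $H=O\setminus\{a\}$. No rule on $\D_H$ is SD-efficient, is weak SD-strategyproof, satisfies equal treatment of equals, and always gives each agent $1/n$ of $a$.
\end{theorem}
\begin{proof}
Suppose that such a rule exists, and put $u=1/n$. The shares of $a$ never change, so we omit $a$ from all preferences and allocations. Each agent receives a total of $1-u$ from the other objects. These are $b,x,z$ and a set $C$ of $n-4$ objects.

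Let $G=\{4,\dots,n\}$. Unless stated otherwise, agent $3$ and the members of $G$ report
\[
3:\quad z,\{b,x\},C \qquad\qquad G:\quad \{b\}\cup C,\{x,z\}.
\]
Agents $1$ and $2$ use the reports
\begin{align*}
K&:\quad b,x,z,C & J&:\quad x,z,b,C\\
E&:\quad \{b,x\},z,C & T&:\quad x,\{b,z\},C
\end{align*}
and we name a profile by their two reports.

The members of $G$ receive a total of $(n-3)(1-u)=|C|+3u$, so one of them holds an object outside $C$. She could trade with any of the agents $1,2,3$ who held an object of $C$. Hence, in every profile named in this way,
\begin{equation}\label{eq:G}
G\text{ receives all of }C\text{ and exactly }3u\text{ of }\{b,x,z\}.
\end{equation}

\medskip\noindent\emph{Step 1. At $(K,J)$, agent $1$ receives at most $1-3u$ of $b$.}

Start from $(K,J)$, fix $m\in G$, and let $m$ report $K$. The agents of $G\setminus\{m\}$ receive a total of $|C|-(1-4u)$. Thus the agents $1,2,3,m$, who all rank $C$ last, receive at least $1-4u>0$ of $C$. By efficiency, no agent of $G\setminus\{m\}$ holds anything outside $C$. The four agents therefore receive exactly $1-4u$ of $C$, and by equal treatment agent $1$ receives at most $\frac12-2u$ of it.

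Suppose that agents $1$ and $m$ each receive less than $\frac12$ of $b$. Then agent $1$ holds $x$ or $z$, and agent $2$ or $3$ holds $b$. Agents $2$ and $3$ weakly prefer both $x$ and $z$ to $b$, so there is a trade. Hence $m$ receives $\frac12$ of $b$.

Now let $m$ report $b,\{x,z\}\cup C$. An agent with these preferences could report $K$, so $m$ receives at least $\frac12$ of $b$. If she holds $x$ or $z$, then by efficiency agents $1,2,3$ hold nothing in $C$. She then receives at least $1-4u$ of $C$, and her total exceeds $\frac32-4u$. This is impossible, since $\frac32-4u\ge1-u$ for $n\ge6$.

So $m$ has a report that gives her only objects of $\{b\}\cup C$. By weak SD-strategyproofness, she holds only such objects at $(K,J)$. This is true for every $m\in G$, so by~\eqref{eq:G} the set $G$ receives $3u$ of $b$.

\medskip\noindent\emph{Step 2. At $(K,J)$, agent $2$ receives at most $1-2u$ of $x$.}

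At $(J,J)$, agents $1$ and $2$ each receive $\frac12$ of $x$. Otherwise some other agent holds $x$. That agent weakly prefers both $b$ and $z$ to $x$, and could trade with agent $1$.

By weak SD-strategyproofness and~\eqref{eq:G}, agent $1$ receives at least $\frac12$ of $x$ at $(T,J)$. If she holds $z$ there, then agents $2$ and $3$ do not hold $b$. She would then also receive at least $1-3u\ge\frac12$ of $b$, which is too much. So she holds only objects of $\{b,x\}$ at $(T,J)$. By weak SD-strategyproofness, the same is true at $(E,J)$.

Suppose that she receives less than $1-3u$ of $b$ at $(E,J)$. Then she receives more than $2u$ of $x$, and agent $2$ or $3$ holds $b$. Agent $2$ does not, since she could trade it for $x$. So agent $3$ holds $b$, and agent $2$, who has less than $1-2u$ of $x$, holds $z$. This gives a trading cycle: agent $1$ passes $x$ to $2$, who passes $z$ to $3$, who passes $b$ to $1$.

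Thus reporting $E$ against $J$ gives agent $1$ at least $1-3u$ of $b$ and the remainder in $x$. By Step 1, an agent with preferences $K$ weakly SD-prefers this to her allocation at $(K,J)$. The preference cannot be strict. So at $(K,J)$ agent $1$ receives $1-3u$ of $b$ and $2u$ of $x$.

\medskip\noindent\emph{Step 3. At $(K,E)$, agent $2$ receives at most $1-2u$ of $x$.}

By~\eqref{eq:G}, the agents of $G\cup\{1\}$ receive $1+2u$ of $\{b,x,z\}$, so one of them holds $x$ or $z$. When agent $1$ reports $K$, they all strictly prefer $b$ to $x$ and $z$. Efficiency at $(K,T)$ therefore implies that agent $2$ does not hold $b$, so she holds only objects of $\{x,z\}$. If she received more than $1-2u$ of $x$, then by Step 2 she would manipulate from $(K,J)$ to $(K,T)$. The bound thus holds at $(K,T)$. It also holds at $(K,E)$, since otherwise she would manipulate from $(K,T)$ to $(K,E)$.

\medskip\noindent\emph{Step 4. The outcome at $(K,E)$ is not SD-efficient.}

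At $(K,K)$, agents $1$ and $2$ each receive at least $1-\frac32u$ of $\{b,x\}$. This is clear if they do not hold $z$. If they do, then agent $3$ holds neither $b$ nor $x$, and the claim follows from~\eqref{eq:G} and equal treatment.

By weak SD-strategyproofness, agent $2$ receives at least $1-\frac32u$ of $\{b,x\}$ at $(K,E)$. By Step 3 she holds $b$. Since she is indifferent between $b$ and $x$, no agent of $G\cup\{1\}$ holds $x$. It follows that some $j\in G\cup\{1\}$ holds $z$, and that agent $3$ holds $x$. Now $j$ passes $z$ to $3$, who passes $x$ to $2$, who passes $b$ to $j$. This is a trading cycle.
\end{proof}

\begin{theorem}\label{thm:lex}
Let $n\ge6$. An SD-efficient rule on the full domain that satisfies equal treatment of equals is neither DL-strategyproof nor UL-strategyproof. If it is weak SD-strategyproof, then it is neither top invariant nor bottom invariant.
\end{theorem}
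\begin{proof}
The second statement follows from Lemma~\ref{lem:equal} and Theorem~\ref{thm:neg}. For the first, take two reports that rank $a$ alone first. Under DL-strategyproofness neither can yield more of $a$ than the other, so the rule is top invariant. Likewise, UL-strategyproofness implies bottom invariance. Both imply weak SD-strategyproofness.
\end{proof}

In the proof of Theorem~\ref{thm:neg}, object $a$ serves only to fix the demands at $1-u$. After rescaling, the proof applies to $n\ge6$ agents with unit demands and $n-1$ divisible goods, each in supply $n/(n-1)$. In that model, SD-efficiency, weak SD-strategyproofness, and equal treatment of equals are incompatible under indifferences without any further axiom.

\subsection{A rule for two-tier preferences}

The rule works in rounds. In each tier, the agents point to their best remaining objects, and the overdemanded objects are shared out. An agent who points to extra objects loses some of her share. An agent who points to too few objects, or who joins a contest unnecessarily, loses some probability of $H$. We begin with three lemmas about one round in one tier.

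A \emph{market} consists of a set $X\subseteq O$, demands $d_k\in(0,1)$ for $k\in N$ that sum to $|X|$, and nonempty sets $A_k\subseteq X$. Agent $k$ \emph{points} to the objects of $A_k$. We write $d(W)=\sum_{k\in W}d_k$. The \emph{excess}
\[
e(Y)=d(\{k:A_k\subseteq Y\})-|Y|\qquad(Y\subseteq X)
\]
is supermodular, so it has a smallest maximizer $U$. Agent $k$ is \emph{served} if $A_k\subseteq U$, and \emph{waits} otherwise. Put $q_k=n^2-|A_k|$ if $k$ is served and $q_k=0$ if she waits. Her \emph{balance} is
\[
t_k=\sum_{j\in N}(q_j-q_k).
\]
The balances are integers of absolute value at most $n^3$, and they sum to zero.

We will compare a market with a second market that differs only in that agent $i$ points to $B$ instead of $A$. Primes refer to the second market.

\begin{lemma}\label{lem:market}
\leavevmode
\begin{enumerate}
\item We have $U\ne X$. For every nonempty $Y\subseteq U$, the served agents who point to some object of $Y$ have total demand greater than $|Y|$. In particular, at least two served agents point to each object of $U$.
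\item For every $Y\subseteq X\setminus U$, the waiting agents with $A_k\setminus U\subseteq Y$ have total demand at most $|Y|$.
\item If $i$ waits in the first market, then $U\subseteq U'$. If she waits in both, then $U=U'$.
\item We have $t'_i\le t_i-1$ if $i$ is served only in the second market, and also if she is served in the first market and $B\subsetneq A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Parts (i) and (ii) follow from $e(X)=e(\emptyset)$, $e(U)>e(U\setminus Y)$, and $e(U)\ge e(U\cup Y)$.

For (iii), let $e_0$ be the excess with agent $i$ omitted. It agrees with $e$ on subsets of $U$. If $U\not\subseteq U'$, then
\[
e'(U\cup U')-e'(U')\ge e_0(U\cup U')-e_0(U')\ge e_0(U)-e_0(U\cap U')>0,
\]
contrary to the choice of $U'$. The second statement follows by symmetry.

In the first case of (iv), part (iii) shows that each $j\ne i$ either keeps her status or becomes served. At least one keeps her status. Otherwise nobody is served in the first market and everybody is served in the second. Then $U=\emptyset$, although $e(U')\ge |X|-|U'|-d_i>0$. An agent who keeps her status lowers $t_i$ by $n^2-|B|\ge n^2-n$. Each of the at most $n-2$ others raises it by $|B|-|A_j|<n$. Hence $t'_i<t_i$.

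In the second case, $e'$ agrees with $e$ on supersets of $U$, so
\[
e'(U\cap U')\ge e'(U')+e(U)-e(U\cup U')\ge e'(U').
\]
Thus $U'\subseteq U$. If $B\not\subseteq U'$, then $e(U')=e'(U')\ge e'(U)=e(U)$, which gives $U'=U\supseteq B$, a contradiction. So $i$ is still served, $q'_i>q_i$, and $q'_j\le q_j$ for all $j\ne i$.
\end{proof}

We next divide $U$ among the served agents. Fix weights $c_k>0$ and a small $\eps\in(0,1)$. Consider the nonnegative matrices $y$, supported on the pairs $(k,o)$ with $k$ served and $o\in A_k$, in which every column of $U$ sums to $1$ and
\[
s_k:=d_k-\eps-y_k(A_k)\ge0
\]
for every served $k$. Here $y_k(S)=\sum_{o\in S}y_{ko}$. The \emph{sharing matrix} is the unique such matrix that minimizes the strictly convex function
\[
\sum_{k,o}y_{ko}\Bigl(\ln\frac{y_{ko}}{c_k}-1\Bigr)+\eps^2\sum_k s_k(\ln s_k-1).
\]

By Lemma~\ref{lem:market}(i) and the fractional form of Hall's theorem, there are $\theta>0$ and a matrix $\bar y$ with these column sums such that $\bar y_{ko}\ge\theta$ on all allowed pairs and $\bar y_k(A_k)\le d_k-\theta$. We always take $\eps<\theta$, so $\bar y$ is feasible and has positive slacks $\bar s_k$. Since $v\ln v$ has slope $-\infty$ at zero, all allowed $y_{ko}$ and all $s_k$ are positive at the minimum. The first-order conditions give numbers $\beta_o>0$ such that, on the allowed pairs,
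\begin{equation}\label{eq:scale}
y_{ko}=\alpha_k\beta_o,\qquad\text{where }\alpha_k=c_k s_k^{\eps^2}.
\end{equation}
The derivative in the direction $\bar y-y$ vanishes, which means that
\[
\sum\bar y_{ko}\ln y_{ko}=\sum y_{ko}\ln y_{ko}+\sum(\bar y_{ko}-y_{ko})\ln c_k+\eps^2\sum(s_k-\bar s_k)\ln s_k.
\]
The right side is bounded below independently of $\eps$, because $v\ln v\ge-1$ and $-\bar s_k\ln s_k\ge0$. Every term on the left is nonpositive. Hence there is $\rho>0$, depending on the market and the weights but not on $\eps$, such that
\begin{equation}\label{eq:rho}
y_{ko}\ge\rho\quad\text{on all allowed pairs.}
\end{equation}

The next lemma concerns an agent who points outside her true set $A$. Up to small errors, each term of the minimum will bound what she can obtain from $A$ in this round and all later rounds together.

\begin{lemma}\label{lem:gap}
Suppose that $i$ is served in the first market, that $B\not\subseteq A$, and that both markets use the same weights and the same $\eps$. Let $W$ be the set of agents other than $i$ who are served only in the first market. For all sufficiently small $\eps$,
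\begin{equation}\label{eq:gap}
\min\bigl\{\,d_i-y'_i(B\setminus A),\ \ y'_i(A)+|U\setminus U'|-d(W)\,\bigr\}<y_i(A).
\end{equation}
\end{lemma}
\begin{proof}
Write $\Phi$ for the second term of the minimum. Under $y$, only $i$ and the agents of $W$ hold objects of $U\setminus U'$. By Lemma~\ref{lem:market}(i), $W=\emptyset$ therefore implies $U\subseteq U'$.

Suppose that $i$ waits in the second market, so $y'_i=0$. If $W=\emptyset$, then $\Phi=0<y_i(A)$. Otherwise $\Phi<y_i(U\setminus U')\le y_i(A)$, because each agent of $W$ receives less than her demand under $y$.

Now suppose that $i$ is served in both markets, and let
\[
P=(U\setminus U')\cup\{o\in U\cap U':\beta'_o>\beta_o\}.
\]
Let $k\ne i$ be served in both markets. We claim that $y'_k(P)\ge y_k(P)$, with strict inequality if $A_k$ meets $P$. If $\alpha'_k\ge\alpha_k$, this is immediate from~\eqref{eq:scale}. If $\alpha'_k<\alpha_k$, then $s'_k<s_k$. So $k$ receives strictly more in total under $y'$, and by~\eqref{eq:scale} she receives no more outside $P$. This proves the claim.

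For $k\in W$ we have $y_k(P)<d_k-\eps$. The columns of $P$ sum to $|P|$ under $y$ and to $|P|-|U\setminus U'|$ under $y'$. Therefore
\begin{equation}\label{eq:inP}
y'_i(A\cap P)+|U\setminus U'|-d(W)\le y_i(A\cap P)-\eps|W|.
\end{equation}
By Lemma~\ref{lem:market}(i), this inequality is strict if $P\ne\emptyset$. Outside $P$, \eqref{eq:scale} gives
\begin{equation}\label{eq:outP}
y'_i(A\setminus P)\le(\alpha'_i/\alpha_i)\,y_i(A\setminus P).
\end{equation}
The following cases are exhaustive.
\begin{enumerate}
\item If $s_i<\eps$, then $y_i(A)>d_i-2\eps$. By~\eqref{eq:rho}, $y'_i(B\setminus A)>2\eps$ for small $\eps$. So the first term in~\eqref{eq:gap} is less than $y_i(A)$.
\item If $s_i\ge\eps$ and $W\ne\emptyset$, then $\alpha'_i/\alpha_i\le\eps^{-\eps^2}\le1+\eps$ for small $\eps$. Since $y_i(A)<1$, adding~\eqref{eq:inP} and~\eqref{eq:outP} gives $\Phi<y_i(A)$.
\item If $W=\emptyset$ and $s'_i\ge s_i$, then $\Phi=y'_i(A)<y'_i(B)\le y_i(A)$.
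\item If $W=\emptyset$ and $s'_i<s_i$, then $\alpha'_i<\alpha_i$. One of $P$ and $A\setminus P$ is nonempty, so adding~\eqref{eq:inP} and~\eqref{eq:outP} gives $\Phi<y_i(A)$.\qedhere
\end{enumerate}
\end{proof}

The weights are used to protect agents who have been waiting.

\begin{lemma}\label{lem:senior}
Let $0<\eps\le\sigma<1$, $\tau\ge0$, and $\lambda=n^2/\sigma$. Give weight $\lambda^{n+1}/\sigma$ to the agents of a set $S$ and weight $1$ to the others. Suppose that $d(\{k\in S:A_k\subseteq Y\})\le|Y|+\tau$ for all $Y\subseteq X$. Then $y_k(A_k)\ge d_k-\tau-2\sigma$ for every served $k\in S$.
\end{lemma}
\begin{proof}
The claim is clear if $s_k<\sigma$. Otherwise $\alpha_k\ge\lambda^{n+1}$, so $\beta_o\le\lambda^{-n-1}$ for all $o\in A_k$. For some $j\in\{0,\dots,n\}$, the interval $(\lambda^{-j-1},\lambda^{-j}]$ contains no $\beta_o$. Let $Y=\{o\in U:\beta_o\le\lambda^{-j-1}\}$, which contains $A_k$.

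A served agent $\ell\notin S$ has $\alpha_\ell\le1$. A served agent $\ell$ who points to an object outside $Y$ has $\alpha_\ell<\lambda^j$. In both cases she receives at most $1/\lambda$ of each object of $Y$. So the agents $\ell\in S$ with $A_\ell\subseteq Y$ together receive at least $|Y|-\sigma$. Their total demand is at most $|Y|+\tau$, and none receives more than her demand.
\end{proof}

\begin{theorem}\label{thm:pos}
Let $\emptyset\ne H\subsetneq O$ and $\gamma>0$. On $\D_H$ there is an anonymous, neutral, SD-efficient, and weak SD-strategyproof rule under which every agent's probability of $H$ is within $\gamma$ of $|H|/n$.
\end{theorem}
\begin{proof}
\emph{The rule.} Each agent has a demand in each tier, initially $|H|/n$ in $H$ and $1-|H|/n$ in $O\setminus H$. Put $\delta_0=\min\{\gamma,\frac12\}$. Round $r=1,2,\dots$ uses numbers $\eps_r,\delta_r>0$, chosen below, and proceeds as follows.
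\begin{enumerate}
\item In each tier, every agent points to all her best remaining objects. This defines two markets. If $U=\emptyset$ in both, the round is \emph{final}. By Hall's theorem, all demands can then be met exactly with objects to which the agents point. Choose the matrix of least Euclidean norm that does so, and stop.
\item Otherwise, in each tier, assign $U$ by the sharing matrix, remove $U$, and subtract the assigned amounts from the demands. Use $\eps=\eps_r$ and the weights of Lemma~\ref{lem:senior}, where $\sigma=\delta_{r-1}$ and $S$ is the set of agents who waited in that tier in round $r-1$. In the first round, $S=\emptyset$.
\item Let $T_k^r$ be the sum of the two balances of agent $k$. Add $\delta_rT_k^r$ to her demand in $H$, and subtract it from her demand in $O\setminus H$.
\end{enumerate}

The parameters are chosen by induction on $r$, for all profiles at once. Once the earlier parameters are fixed, only finitely many weighted markets can occur in round $r$. Consider these, together with all markets obtained from them by changing one agent's set. Choose $\eps_r\le\delta_{r-1}$ so small that all their sharing matrices are defined and Lemma~\ref{lem:gap} holds for every pair that meets its hypotheses. Let $g_r>0$ be a lower bound on the difference between the two sides of~\eqref{eq:gap} for these pairs. Choose $\delta_r>0$ such that
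\begin{equation}\label{eq:delta}
\delta_r\le\frac{\delta_{r-1}}{10n^3},\qquad 9n^5\delta_r<g_r,
\end{equation}
and such that $2n^3\delta_r$ is smaller than every demand that can remain after step (ii).

All demands thus stay positive. An agent's two demands and the amount already assigned to her sum to $1$, so each demand is below $1$. The demands in a tier sum to the number of its remaining objects. Hence every round does define two markets. Each non-final round removes an object, so the rule stops with a random assignment $p$. No step depends on the names of agents or of objects within a tier, so the rule is anonymous and neutral.

All balances are zero in a final round. By~\eqref{eq:delta},
\begin{equation}\label{eq:mass}
p(k)(H)=\frac{|H|}{n}+\sum_r\delta_rT_k^r,
\qquad
\sum_{s\ge r}\delta_s|T_k^s|\le\Delta_r:=3n^3\delta_r.
\end{equation}
Since $\Delta_1<\gamma$, the claim about the probability of $H$ follows.

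\medskip\noindent\emph{Efficiency.} Label each object with its tier, $1$ for $H$ and $2$ otherwise, and the round in which it is assigned. Order the labels lexicographically. Suppose that $k$ holds $o$. Then $o$ was among her best remaining objects in its tier, and all of those were assigned in the same round. Hence $o'\succsim_k o$ implies that the label of $o'$ is at most that of $o$, and $o'\succ_k o$ implies that it is smaller. There is thus no trading cycle.

\medskip\noindent\emph{Weak SD-strategyproofness.} Compare a truthful run, with outcome $p$, and a run in which agent $i$ misreports, with outcome $p'$. The state at the start of a round consists of the remaining objects, the assignments made so far, the demands, and the sets $S$.

Suppose that the runs begin a round in the same state. Say that they \emph{agree} in a tier if $i$ points to the same set in both runs or waits in both. By Lemma~\ref{lem:market}(iii), that tier then has the same set $U$, served agents, sharing matrix, and balances in both runs. If the runs agree in both tiers, then either both end in this round or they reach the same next state.

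If the runs agree until the end, then in the final round the truthful run meets both of $i$'s demands with her best remaining objects. So she weakly SD-prefers $p(i)$ to $p'(i)$. Otherwise let $r$ be the first round with a disagreement. In a given tier, write $A$ and $B$ for her sets in round $r$ of the truthful run and the other run.

\emph{Case 1: $B\subseteq A$ in every tier in which $i$ is served in round $r$ of the truthful run.} By Lemma~\ref{lem:market}(iv), the misreport lowers her balance by at least $1$ in each tier in which the runs disagree. By~\eqref{eq:delta} and~\eqref{eq:mass},
\[
p'(i)(H)-p(i)(H)\le-\delta_r+2\Delta_{r+1}<0.
\]
Since she ranks $H$ above all other objects, she does not SD-prefer $p'(i)$.

\emph{Case 2: in some tier, $i$ is served in round $r$ of the truthful run and $B\not\subseteq A$.} Apply the notation of Lemma~\ref{lem:gap} to this tier, and consider $k\in W$ in the run with the misreport. She waits in round $r$. Until she is next served or the rule stops, she points to what remains of $A_k$. Once $U'$ is removed, this is a subset of $U\setminus U'$. Her demand during this time is at least $d_k-\Delta_r$.

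If the rule stops first, this demand is met in full from $U\setminus U'$. Otherwise she is served in some round $s>r$, as a member of $S$. By Lemma~\ref{lem:market}(ii) in round $s-1$ and the bound on the adjustments in~\eqref{eq:mass}, Lemma~\ref{lem:senior} applies in round $s$ with $\tau=n\Delta_r$. Moreover, $2\sigma=2\delta_{s-1}\le\Delta_r$. In either event,
\[
p'(k)(U\setminus U')\ge d_k-(n+2)\Delta_r.
\]
The set $U'$ is fully assigned in round $r$, and $A\subseteq U$. Hence
\[
p'(i)(A)\le y'_i(A)+|U\setminus U'|-d(W)+n(n+2)\Delta_r.
\]
From round $r$ on, agent $i$ receives at most $d_i+\Delta_r$ in this tier, so also
\[
p'(i)(A)\le d_i-y'_i(B\setminus A)+\Delta_r.
\]
As $p(i)(A)=y_i(A)$, Lemma~\ref{lem:gap} gives $p'(i)(A)\le p(i)(A)-g_r+n(n+2)\Delta_r$.

Let $V$ be the set of objects that $i$ likes at least as much as those of $A$. It consists of $A$, some objects of the same tier that were assigned before round $r$, and all of $H$ if $A$ is in the lower tier. The objects assigned before round $r$ are assigned identically in both runs, and her probabilities of $H$ differ by at most $2\Delta_r$. Since $n\ge2$,
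\[
p'(i)(V)-p(i)(V)\le-g_r+(n^2+2n+2)\Delta_r\le-g_r+9n^5\delta_r<0.
\]
Again she does not SD-prefer $p'(i)$.
\end{proof}

\begin{corollary}
Suppose that there are $m$ objects, where $1\le m<n$, and that every agent strictly prefers every object to receiving nothing. For arbitrary weak orders over the objects, there is an anonymous, neutral, SD-efficient, and weak SD-strategyproof rule. If $m=n-1\ge5$, then no such rule always gives all agents the same chance of receiving an object.
\end{corollary}
\begin{proof}
Let $H$ be the set of real objects, and add $n-m$ null objects as everyone's last indifference class. Any SD-improvement must still assign all of $H$, so efficiency is unaffected. Apply Theorems~\ref{thm:pos} and~\ref{thm:neg}.
\end{proof}

Two questions are left open. The first is whether Theorem~\ref{thm:lex} holds for $n=4$ or $n=5$. It fails for $n\le3$, where random serial dictatorship is SD-strategyproof and ex post efficiency implies SD-efficiency~\cite[Lemma~2]{ALR}. The second is the question of~\cite{ALR} on the full domain. By Theorem~\ref{thm:neg}, any rule that answers it affirmatively for $n\ge6$ must sometimes give the agents unequal shares of an object that all of them rank alone first.

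\end{document}
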